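\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Coefficients of the Joint-Parameter 2PL Model\\
without Realizability: A Sharp Lower Bound and Power Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suzuki, Ikejiri, and Kurumadani computed the learning coefficient $\lambda$ of the joint-parameter two-parameter logistic (2PL) model for realizable true distributions, with $M$ items, $N$ respondents, and $n\to\infty$ response matrices. We ask how far their formula extends to unrealizable distributions. We assume that the prior lives on a box, where it is positive and continuous, and that every best-fitting distribution has a parameter in the interior of the box. The formula, evaluated at the best fit, then remains valid for almost every true distribution. For every unrealizable one, the maximized log likelihood exceeds the log marginal likelihood by at least $\{\lambda-(M-1)/4\}\log n-O_p(1)$, where $\lambda$ is the least value of the formula at a best fit. For each $M\ge2$, no constant smaller than $(M-1)/4$ works for all $N$. The examples come from a universality theorem: for large $N$, every isolated minimum of an analytic function of $M-1$ variables occurs at a unique best fit, up to constant factors and added squares. Finally, when no best fit has a zero discrimination, the normalized expected free energy is either $\lambda\log n+O(1)$ or of exact order $-n^\alpha$. As $M$, $N$, and the true distribution vary, the exponents that occur are exactly $1/3$ and the rational numbers in $[2/5,1/2]$.
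\end{abstract}
\noindent\textbf{Keywords:} item response theory; singular learning theory; misspecification; free energy; \L ojasiewicz exponent; sBIC.

\section{Introduction}
In this paper, we examine what remains of the learning coefficient of the 2PL model when the true distribution lies outside the model.

For a realizable true distribution, the learning coefficient $\lambda$ plays two roles \cite{W09}. It is the coefficient of $\log n$ in the normalized free energy. It is also the coefficient of $\log n$ in the gap between the maximized log likelihood and the log marginal likelihood, which is how sBIC uses it \cite{DP}. Suzuki, Ikejiri, and Kurumadani \cite{SIK} found $\lambda$ for all realizable distributions in the joint-parameter 2PL model. Suzuki \cite{Suz} obtained upper bounds for the multidimensional model with abilities integrated out, again under realizability.

Several general results concern unrealizable distributions. Lv and Liu \cite{LL} extended BIC to misspecified generalized linear models with a nondegenerate Hessian. Watanabe \cite{W10} showed that the usual singular theory holds under a renormalizability condition. He also gave a one-parameter Gaussian example, with quartic Kullback--Leibler divergence, in which it fails. That example corresponds to a term of order $n^{1/3}$ in the free energy. Nagayasu and Watanabe \cite{NW} found a term of order $n^{1/2}$ when the best fit is not unique. These works do not determine which failures occur in a given model or how large they can be. We address both questions for the 2PL model.

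We use the setting of \cite{SIK}, with $M\ge2$ items and $N\ge3$ respondents. The parameter is $w=(a,b,\theta)\in\Theta=\R^{2M+N-1}$, where $\theta_1=0$. Respondent $i$ answers item $j$ correctly with log odds
\[
\eta_{ij}(w)=a_j(\theta_i-b_j).
\]
The true responses are independent, with arbitrary success probabilities $Q=(q_{ij})\in(0,1)^{N\times M}$. We observe $n$ independent response matrices and let $n\to\infty$ with $M,N,Q$ fixed. Write $Q+v_n$ for the matrix of empirical success frequencies, and put
\[
\cL(\eta)=\sum_{i,j}\{\log(1+e^{\eta_{ij}})-q_{ij}\eta_{ij}\},\qquad
\cL_n(\eta)=\cL(\eta)-\ip{v_n}{\eta}.
\]
The likelihood is $\exp\{-n\cL_n(\eta(w))\}$. Norms and inner products are Euclidean. We write $f\asymp g$ if $cg\le f\le Cg$, where $c,C$ denote positive constants that may change from line to line.

The closure $X$ of $\eta(\Theta)$ consists of the matrices whose rows lie on one line in $\R^M$. We call a minimizer of $\cL$ on $X$ a \emph{best fit}, and set $\cL_0=\min_X\cL$ and $K=\cL-\cL_0$. Best fits exist because $\cL(\eta)\ge c|\eta|$. As in \cite{SIK}, we exclude effects at infinity.

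\begin{assumption}\label{as}
The prior density $\varphi$ is positive and continuous on $W=[-B,B]^{2M+N-1}$ and vanishes elsewhere. Every best fit equals $\eta(w)$ for some $w$ in the interior of $W$.
\end{assumption}

The free energy, the normalized expected free energy, and the \emph{penalty} are
\[
F_n=-\log\int_W e^{-n\cL_n(\eta(w))}\varphi(w)\,dw,\qquad
\bar F_n=\E F_n-n\cL_0,\qquad
P_n=F_n-n\inf_X\cL_n .
\]
For a matrix $\eta\in X$ with $L(\eta)\ge1$ nonconstant columns, the formula of \cite{SIK} reads
\begin{equation}\label{eq:lambda}
\lambda(\eta)=\frac{M+N-2+L(\eta)}2 .
\end{equation}
The condition $L(\eta)=M$ means that no discrimination is zero.

Our main contribution is a lower bound on $P_n$, together with a construction that matches it. Under Assumption \ref{as}, the coefficient of $\log n$ in $P_n$ falls below the least value of \eqref{eq:lambda} at a best fit by at most $(M-1)/4$. For large $N$, it can come arbitrarily close to this limit. The construction realizes any isolated analytic minimum in $M-1$ variables, up to $\asymp$, as the degenerate part of $K$. It does so at a best fit with $L=M$, where the Fisher information has no kernel beyond the scale direction. It also yields the complete list of growth rates of $\bar F_n$ for distributions whose best fits have $L=M$.

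Section 2 describes the singularities of $K$ and gives the construction. Section 3 bounds the free energy and the penalty, and treats an example with two items and three respondents. Section 4 proves sharpness, and Section 5 concludes.

\section{Singular Structure at a Best Fit}
Without realizability, the Hessian of $K$ differs from the Fisher information. We first limit how degenerate $K$ can be, and then construct true distributions with a prescribed degeneracy.

\subsection{Rank of the Hessian and Order of Contact}
Let $X^\circ$ be the set of matrices in $X$ whose rows are not all equal. Subtracting the first row from the others identifies $X^\circ$ with the product of $\R^M$ and the set of $(N-1)\times M$ matrices of rank one. Thus $X^\circ$ is an analytic manifold, open in $X$, of dimension
\[
r=2M+N-2 .
\]
We use two results of \cite{SIK}. By their Theorem 1, $d\eta(w)$ has rank $2\lambda(\eta(w))$ whenever $\eta(w)\in X^\circ$. By their Theorem 2, if $\eta_0\in X^\circ$, then $|\eta(w)-\eta_0|^2$ has learning coefficient $\lambda(\eta_0)$ and multiplicity one at each of its zeros. If one zero is interior to $W$, the asymptotics of Laplace integrals \cite{W09} therefore give
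\begin{equation}\label{eq:laplace}
\int_W e^{-n|\eta(w)-\eta_0|^2}\varphi(w)\,dw\asymp n^{-\lambda(\eta_0)} .
\end{equation}
Every matrix in $X$ with $L=M$ lies in $\eta(\Theta)$, and $\eta$ is a submersion to $X^\circ$ at its preimages. The set of best fits is compact. Hence, if all best fits have $L=M$, the second part of Assumption \ref{as} holds for all large $B$.

\begin{prop}\label{prop:rank}
Suppose that the matrix of true log odds is not in $X$. Then every best fit $\eta_0$ lies in $X^\circ$, and the nullity $\kappa(\eta_0)$ of the Hessian of $K|_{X^\circ}$ at $\eta_0$ satisfies
\[
\kappa(\eta_0)\le\min\{M-1,N-2\}.
\]
\end{prop}

\begin{proof}
If the rows of $\eta_0$ were equal, changing any one entry would keep it in $X$. Then $\nabla\cL(\eta_0)=0$, and $\eta_0$ would be the matrix of true log odds. Thus $\eta_0=\theta a^{\mathsf T}+\mathbf 1d^{\mathsf T}$ with $a\ne0$ and $\theta$ nonconstant. Fixing $a$, or fixing $\theta$, gives a linear space in $X$ through $\eta_0$, of dimension $M+N-1$ or $2M$ respectively. The Hessian of $\cL$ is positive definite on each. Subtracting these dimensions from $r$ gives the bound.
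\end{proof}

Under Assumption \ref{as}, the proposition applies to every unrealizable $Q$.

Suppose that the best fit $\eta_0\in X^\circ$ is unique. The minimum of $K$ on $\{\eta\in X:|\eta-\eta_0|=\rho\}$ is a positive subanalytic function of small $\rho>0$. It therefore has a Puiseux expansion \cite{BM}, and so
\begin{equation}\label{eq:ell}
\min\{K(\eta):\eta\in X,\ |\eta-\eta_0|=\rho\}\asymp\rho^\ell
\end{equation}
for a rational number $\ell$, the \L ojasiewicz exponent of $K$. Define
\[
\alpha=\alpha(Q)=
\begin{cases}
\dfrac{\ell-2}{2(\ell-1)},&\text{if the best fit is unique},\\[3mm]
1/2,&\text{otherwise}.
\end{cases}
\]

\begin{prop}\label{prop:gap}
Suppose that the best fit $\eta_0\in X^\circ$ is unique, and let $\kappa=\kappa(\eta_0)$. If $\kappa=0$, then $\ell=2$. If $\kappa\ge1$, then $\ell=4$ or $\ell\ge6$. If $\kappa=1$, then $\ell$ is an even integer.
\end{prop}

\begin{proof}
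The Morse lemma with parameters gives analytic coordinates in which $K=h(x)+|y|^2$, where $x\in\R^\kappa$ and $h=O(|x|^3)$. The case $\kappa=0$ follows. Let $\kappa\ge1$. Since $h\ge0$, its cubic part vanishes. If its quartic part is positive definite, then $\ell=4$. Otherwise $h(te)=O(t^5)$ for some $e\ne0$. Nonnegativity forces $h(te)=O(t^6)$, so $\ell\ge6$. If $\kappa=1$, then $\ell$ is the order of vanishing of $h$, which is even.
\end{proof}

\begin{prop}\label{prop:generic}
Lebesgue almost every $Q$ is unrealizable, has $\alpha=0$, and has a best fit with $L=M$.
\end{prop}

\begin{proof}
Since $r<NM$, the true log odds lie outside $X$ for almost every $Q$. The next step is a standard use of Alexandrov's theorem, which states that a concave function has a second-order expansion almost everywhere \cite{EG}. The minimum $\cL_0$ is concave in $Q$, and $-\eta_0$ is a supergradient for each best fit $\eta_0$. Where the expansion exists, $\eta_0$ is therefore unique, and
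\[
\cL(\eta)-\ip v\eta\ge\cL_0-\ip v{\eta_0}-C|v|^2
\]
for $\eta\in X$ and small $v$. Taking $v=(\eta-\eta_0)/(2C)$ gives $\ell=2$.

The matrices in $X^\circ$ in which a given column is constant form a manifold of dimension $r-1$. Each is critical for $\cL|_{X^\circ}$ only when $Q$ lies in an affine space of dimension $NM-r$ that depends smoothly on the matrix. The union of these spaces is a null set.
\end{proof}

\subsection{Construction of Prescribed Singularities}
Proposition \ref{prop:rank} allows at most $M-1$ degenerate variables. The next theorem shows that, up to $\asymp$, every isolated minimum in that many variables occurs.

\begin{theorem}\label{thm:univ}
Let $M\ge2$ and $\varepsilon>0$. Let $h$ be analytic near $0\in\R^{M-1}$, with $h(0)=0$ and $h(x)>0$ for $x\ne0$. For every sufficiently large $N$, there is $Q\in(0,1)^{N\times M}$ with the following properties.
\begin{enumerate}
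\item[(1)] The best fit $\eta_0$ is unique, and $L(\eta_0)=M$.
\item[(2)] In analytic coordinates $(x,y)\in\R^{M-1}\times\R^{M+N-1}$ on $X^\circ$ centered at $\eta_0$,
\[
K=\tilde h(x)+|y|^2,\qquad \tilde h\asymp h .
\]
\item[(3)] The log odds of $Q$ are entrywise within $\varepsilon$ of those of a realizable distribution.
\end{enumerate}
If the Hessian of $h$ at $0$ is singular, then $Q$ is unrealizable.
\end{theorem}

We make the first item very difficult and keep the others close to probability $1/2$. Let $0<\delta\le1/2$ and $0<\rho_0\le1/4$. A respondent of \emph{type} $\zeta\in\R^M$, where $|\zeta|\le\rho_0$, has success probabilities
\begin{equation}\label{eq:type}
\frac{\delta^2}{1+\delta^2}+\delta^2\zeta_1,\quad
\frac{1+\delta\zeta_2}2,\quad\ldots,\quad\frac{1+\delta\zeta_M}2 .
\end{equation}
Write this respondent's row of $\eta$ as $(2\log\delta+\xi_1,2\delta\xi_2,\ldots,2\delta\xi_M)$. This change of variables preserves lines. Up to an additive constant, the row contributes $\delta^2\{\Psi_\delta(\xi)-\zeta\cdot\xi\}$ to $\cL$, where
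\[
\Psi_\delta(\xi)=\frac1{\delta^2}\log\frac{1+\delta^2e^{\xi_1}}{1+\delta^2}-\frac{\xi_1}{1+\delta^2}
+\sum_{j\ge2}\frac{\log\cosh(\delta\xi_j)}{\delta^2}.
\]
This function extends analytically to $\delta=0$, with
\[
\Psi_0(\xi)=e^{\xi_1}-1-\xi_1+\frac12\sum_{j\ge2}\xi_j^2 .
\]
For $0\le\delta\le1/2$, both $\Psi_\delta$ and its gradient vanish at $0$. Moreover, $\Psi_\delta(\xi)-\zeta\cdot\xi$ has a positive definite Hessian and tends to infinity with $|\xi|$.

Let $S$ be the unit sphere in $\R^M$. For $a\in S$ and a list of types $Z=(\zeta^1,\ldots,\zeta^N)$, define
\begin{align*}
\Phi_Z(a)&=\min_{d\perp a,\ \tau\in\R^N}\sum_{i=1}^N\{\Psi_\delta(d+\tau_ia)-\zeta^i\cdot(d+\tau_ia)\},\\
g_\delta(\zeta;a)&=\max_{\tau\in\R}\{\tau\,a\cdot\zeta-\Psi_\delta(\tau a)\}.
\end{align*}
Thus $\Phi_Z(a)$ is the least rescaled loss over lines of direction $a$, and $-g_\delta$ is the least loss of one respondent on the line through $0$. Both functions are even in $a$. By the implicit function theorem, they are jointly analytic in $a$, $\delta$, and the types.

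The purpose of the limit $\delta\to0$ is that
\[
\Psi_0(\tau a)=\frac{\tau^2}2+\sum_{j\ge3}\frac{a_1^j\tau^j}{j!}
\]
depends on $a$ only through $a_1$. The Taylor expansion of $g_0$ in $\zeta$ therefore has the form
\[
g_0(\zeta;a)=\sum_{k\ge2}c_k(a_1)(a\cdot\zeta)^k,\qquad c_2=\frac12 .
\]
Let $\cV$ be the linear span of the functions $c_k(a_1)m(a)$ on $S$, where $k\ge2$ and $m$ is a homogeneous polynomial of degree $k$.

\begin{lemma}\label{lem:cone}
The space $\cV$ contains every even polynomial in $a_1$. For each positive integer $D$, every element of $\cV$ is a limit in $C^D(S)$ of finite sums
\begin{equation}\label{eq:cone}
b-\sum_l\omega_l\,g_0(\zeta^l;\cdot),\qquad b\in\R,\quad\omega_l\ge0,\quad|\zeta^l|\le\rho_0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $s=a\cdot\zeta$. The maximizer $\tau=\partial g_0/\partial s$ solves
\[
s=\tau+\sum_{j\ge3}\frac{a_1^j\tau^{j-1}}{(j-1)!}.
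\]
By Lagrange inversion, $c_k$ is a linear combination of products $\prod_{j\ge3}(a_1^j)^{n_j}$ with $\sum_j(j-2)n_j=k-2$. Such a product has degree $k-2+2\sum_jn_j$. This degree has the parity of $k$ and is at most $3k-6$, with equality only when $n_3=k-2$. The coefficient of that product is nonzero, because the solution $(\sqrt{1+2us}-1)/u$ of $s=\tau+u\tau^2/2$ contains every positive power of $s$.

Hence $c_j(a_1)a_1^{j-2}$ and $c_j(a_1)a_1^j$ are even polynomials of exact degrees $4j-8$ and $4j-6$. Both belong to $\cV$, since $a_1^{j-2}=a_1^{j-2}|a|^2$ on $S$. As $j$ runs from $2$ to $k$, they span all even polynomials in $a_1$ of degree at most $4k-6$. This proves the first assertion.

The functions \eqref{eq:cone} form a convex cone. By the Hahn--Banach theorem, it suffices to show that a continuous linear functional $\Lambda$ on $C^D(S)$ that is nonnegative on this cone vanishes on $\cV$. Such a functional satisfies $\Lambda(1)=0$ and $\Lambda(g_0(\zeta;\cdot))\le0$. The Taylor term of degree $k$ of the latter function of $\zeta$ is
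\[
H_k(\zeta)=\Lambda\bigl(c_k(a_1)(a\cdot\zeta)^k\bigr).
\]
The $k$th powers of linear forms span the homogeneous polynomials $m$ of degree $k$. Thus $H_k\equiv0$ implies $\Lambda(c_km)=0$ for all such $m$.

Suppose that some $H_k$ is not identically zero, and take the least such $k$. Then $H_k\le0$, so $k$ is even and the mean of $H_k$ over $|\zeta|=1$ is negative. The mean of $(a\cdot\zeta)^k$ is a positive constant independent of $a\in S$. Hence $\Lambda(c_k)<0$. This is impossible for $k=2$, since $c_2$ is constant. For $k\ge4$, the polynomial $c_k$ is even and has degree
\[
3k-6\le4(k-1)-6 .
\]
It is therefore a combination of generators $c_jm$ of $\cV$ with $j<k$, all of which $\Lambda$ annihilates. This is again a contradiction.
\end{proof}

The next lemma passes from weighted types and lines through $0$ to actual respondents and arbitrary lines. Its proof is in Appendix A.

\begin{lemma}\label{lem:real}
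Let $f_0,e_1,\ldots,e_p\in\cV$, and put $f_t=f_0+\sum_\nu t_\nu e_\nu$ for $t\in[-1,1]^p$. Given $D$ and $\beta>0$, there are $\delta\in(0,1/2]$ and $A>0$ with the following property. For every sufficiently large $N$, there are a list $Z(t)$ of $N$ types and a real number $b(t)$, both continuous in $t$, such that
\[
\bigl\|A^{-1}\Phi_{Z(t)}+b(t)-f_t\bigr\|_{C^D(S)}\le\beta\qquad\text{for all }t .
\]
\end{lemma}

An approximation alone would not preserve a degenerate minimum. We remove the error to high order by a fixed-point argument, a device also used to construct spherical designs \cite{BV}.

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Choose $\rho_0$ so small that the log odds in \eqref{eq:type} are within $\varepsilon$ of their values at $\zeta=0$, for all $\delta$. A distribution with identical rows is realizable, so (3) will hold.

By the \L ojasiewicz inequality, $h(x)\ge c|x|^k$ near $0$ for some even $k\ge2$. Let $P$ be the sum of $C|x|^k$ and the Taylor polynomial of $h$ of degree $k-1$. For large $C$, we have $P\asymp h$ near $0$ and $P>0$ on $\R^{M-1}\setminus\{0\}$.

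Choose $a^0\in S$ with positive coordinates and $c_k(a_1^0)\ne0$. Near $a^0$, use the chart
\[
x(a)=\bigl(a_j/a_1-a_j^0/a_1^0\bigr)_{2\le j\le M}.
\]
For a polynomial $T$ of degree at most $k$, the function $T^\sharp(a)=a_1^kT(x(a))$ is a homogeneous polynomial of degree $k$. In particular, $P^\sharp>0$ on $S\setminus\{\pm a^0\}$, and $P^\sharp=C$ on the equator $a_1=0$. Put
\[
f_0(a)=c_k(a_1^0)\,c_k(a_1)P^\sharp(a)+C'\{a_1^2-(a_1^0)^2\}^k .
\]
This even function belongs to $\cV$ by Lemma \ref{lem:cone}. Where $a_1^2$ is close to $(a_1^0)^2$, its first term is positive except at $\pm a^0$. Elsewhere the second term dominates if $C'$ is large. Near $a^0$, the second term is nonnegative and $O(|x|^k)$. Thus
\begin{equation}\label{eq:f0}
f_0\asymp h(x(a))\ \text{ near }a^0,\qquad
f_0(a)\ge c\,\operatorname{dist}(a,\{\pm a^0\})^k\ \text{ on }S .
\end{equation}

Let $\mathcal Jf\in\R^p$ list the Taylor coefficients of $f$ at $a^0$ of orders $1,\ldots,k$ in the chart $x$. Since $c_k(a_1)a_1^k$ is nonzero at $a^0$, the map $T\mapsto\mathcal J(c_kT^\sharp)$ is onto. Choose $e_1,\ldots,e_p\in\cV$ whose images under $\mathcal J$ form the standard basis.

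Apply Lemma \ref{lem:real} with $D=k+1$. The continuous map
\[
t\longmapsto-\mathcal J(A^{-1}\Phi_{Z(t)}-f_t)=t-\mathcal J(A^{-1}\Phi_{Z(t)}-f_0)
\]
takes values of size $O(\beta)$. For small $\beta$, Brouwer's theorem gives a fixed point $t$, with $|t|=O(\beta)$. Write $\Phi=\Phi_{Z(t)}$. The even function $A^{-1}\{\Phi-\Phi(a^0)\}-f_0$ has $C^{k+1}$ norm $O(\beta)$, and its derivatives of order at most $k$ vanish at $\pm a^0$. Its absolute value is therefore at most $C\beta\operatorname{dist}(a,\{\pm a^0\})^{k+1}$, with $C$ independent of $\beta$. For small $\beta$, \eqref{eq:f0} yields
\[
\tfrac12Af_0\le\Phi-\Phi(a^0)\le\tfrac32Af_0\qquad\text{on all of }S .
\]

Let $Q$ be given by \eqref{eq:type} and $Z(t)$. The only optimal directions are $\pm a^0$, and strict convexity for a fixed direction makes the best fit unique. Its rows are not all equal, since otherwise every direction would be optimal. All coordinates of $a^0$ are nonzero, so (1) holds.

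Near this best fit, $(x(a),d,\tau)$ gives analytic coordinates on $X^\circ$, and the Hessian in $(d,\tau)$ is positive definite. The Morse lemma with parameters gives (2), with $\tilde h=\delta^2\{\Phi-\Phi(a^0)\}$. Finally, if $Q$ were realizable, then $K\asymp|\eta-\eta_0|^2$ near $\eta_0$, and so $h\asymp|x|^2$.
\end{proof}

\section{General Bounds on the Free Energy and a Basic Example}
We now translate the geometry of $K$ into bounds on $\bar F_n$ and $P_n$. In Sections 3.1 and 3.2, we write
\[
\sigma=n^{-1/2},\qquad R=n^{\alpha-1/2}.
\]
When the best fit is unique, $R=\sigma^{1/(\ell-1)}$.

Since $\cL(\eta)\ge c|\eta|$, the minimizers $\eta_v$ of $\cL-\ip v\cdot$ on $X$ are uniformly bounded for small $v$. If the best fit $\eta_0$ is unique, then $K(\eta)\ge c|\eta-\eta_0|^\ell$ on bounded subsets of $X$. The inequality $K(\eta_v)\le|v||\eta_v-\eta_0|$ then gives
\begin{equation}\label{eq:mle}
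|\eta_v-\eta_0|\le C|v|^{1/(\ell-1)} .
\end{equation}

\subsection{Order of the Free Energy}

\begin{theorem}\label{thm:free}
Let $Q$ be unrealizable, and suppose that Assumption \ref{as} holds.
\begin{enumerate}
\item[(1)] If $\alpha=0$, with best fit $\eta_0$, then $\bar F_n=\lambda(\eta_0)\log n+O(1)$ and $P_n=\lambda(\eta_0)\log n+O_p(1)$.
\item[(2)] If $\alpha=1/2$, or if $0<\alpha<1/2$ and the best fit has $L=M$, then $-\bar F_n\asymp n^\alpha$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a best fit $\eta_0$, and put $\rho(w)=|\eta(w)-\eta_0|$ and
\[
F_n^0=F_n-n\cL_n(\eta_0)=-\log\int_We^{-nK(\eta(w))+n\ip{v_n}{\eta(w)-\eta_0}}\varphi(w)\,dw .
\]
Then $\bar F_n=\E F_n^0$ and $\E|v_n|^2\le C/n$.

In case (1), $K\asymp\rho^2$ on $W$. By Young's inequality, the exponent lies between $-Cn\rho^2-Cn|v_n|^2$ and $-cn\rho^2+Cn|v_n|^2$. Hence \eqref{eq:laplace} gives
\[
|F_n^0-\lambda(\eta_0)\log n|\le C(1+n|v_n|^2).
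\]
Moreover, $P_n-F_n^0=n\{\cL_n(\eta_0)-\inf_X\cL_n\}=O_p(1)$ by \eqref{eq:mle}.

In case (2), if the best fit is unique, then
\[
-F_n^0\le n\sup_{\rho\ge0}(|v_n|\rho-c\rho^\ell)\le Cn|v_n|^{\ell/(\ell-1)} .
\]
Otherwise, $-F_n^0\le Cn|v_n|$. In both cases $-\bar F_n\le Cn^\alpha$.

For the reverse bound, choose $\eta_n\in\eta(W)$ with $|\eta_n-\eta_0|\asymp R$ and $nK(\eta_n)\le Cn^\alpha$. If $\alpha=1/2$, take a second best fit. Otherwise use \eqref{eq:ell}, noting that $\eta(W)$ contains a neighborhood of $\eta_0$ in $X$ because $L=M$. The functions $\cL_n\circ\eta$ are uniformly Lipschitz on $W$. Integrating over the points within $1/n$ of a preimage of $\eta_0$ or of $\eta_n$ therefore gives
\[
-F_n^0\ge\max\{0,\ n\ip{v_n}{\eta_n-\eta_0}-Cn^\alpha\}-C\log n .
\]
Since $\sqrt n\,v_n$ converges to a nondegenerate Gaussian vector, the maximum exceeds $n^\alpha$ with probability bounded away from zero for large $n$. Taking expectations completes the proof.
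\end{proof}

Part (1) is the renormalizable case of \cite{W10}, and the order in the case $\alpha=1/2$ agrees with \cite{NW}.

\subsection{A Lower Bound on the Penalty}
The following bound allows zero discriminations and nonunique best fits. Its proof uses Minty's change of variables \cite{Minty}, in the way that Carlier, Pegon, and Tamanini \cite{CPT} use it to bound entropic transport costs.

\begin{theorem}\label{thm:lower}
Let $Q$ be unrealizable, and suppose that Assumption \ref{as} holds. Then
\[
P_n\ge\mu\log n-O_p(1),\qquad
\mu=\min_{\eta_0}\Bigl\{\lambda(\eta_0)-\frac{\alpha\,\kappa(\eta_0)}2\Bigr\},
\]
where $\eta_0$ ranges over the best fits. In particular,
\[
\mu\ge\min_{\eta_0}\lambda(\eta_0)-\frac{\min\{M-1,N-2\}}4 .
\]
\end{theorem}

\begin{proof}
For small $v$, put
\[
\Delta_v(w)=\cL(\eta(w))-\ip v{\eta(w)}-\min_{\eta\in X}\{\cL(\eta)-\ip v\eta\}\ge0 .
\]
Then $e^{-P_n}=\int_We^{-n\Delta_{v_n}}\varphi\,dw$ when $v_n$ is small. Fix $A\ge1$. Constants below may depend on $A$.

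The vector $v_n$ lies on a lattice of spacing $1/n$, and each lattice point has probability at most $C\sigma^{NM}$. The function $\Delta_v(w)$ is Lipschitz in small $v$, uniformly on $W$, so $n\Delta_v(w)$ changes by $O(1)$ on a lattice cell. Therefore
\begin{equation}\label{eq:average}
\E\bigl[e^{-P_n};\,|v_n|\le A\sigma\bigr]\le
C\sigma^{-NM}\int_{|v|\le2A\sigma}\int_We^{-n\Delta_v(w)}\,dw\,dv .
\end{equation}
For $1\le t\le(\log n)^2$, let
\[
E_t=\{(w,v):w\in W,\ |v|\le2A\sigma,\ \Delta_v(w)\le t\sigma^2\}.
\]
We show that, for large $n$,
\begin{equation}\label{eq:volume}
\operatorname{vol}(E_t)\le Ct^C\sigma^{NM}n^{-\mu}.
\end{equation}

On $E_t$, each best fit $\eta_0$ satisfies $K(\eta(w))\le|v||\eta(w)-\eta_0|+t\sigma^2$. Thus $w$ approaches the compact zero set of $K\circ\eta$ in $W$, uniformly as $n\to\infty$. Also,
\begin{equation}\label{eq:radius}
|\eta(w)-\eta_0|\le CtR .
\end{equation}
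For a unique best fit, this follows from $K\ge c|\eta-\eta_0|^\ell$ and $2/\ell\ge1/(\ell-1)$. Otherwise $R=1$ and it is immediate. By compactness, it suffices to prove \eqref{eq:volume} with $w$ restricted to a neighborhood $U$ of one zero $w^*$. Put $\eta_0=\eta(w^*)$ and $\lambda=\lambda(\eta_0)$.

Let $T$ be the image of $d\eta(w^*)$, which has dimension $2\lambda$. Let $T_0$ be its intersection with the kernel of the Hessian of $K|_{X^\circ}$, and put $k=\dim T_0\le\kappa(\eta_0)$. Let $T_1$ be the orthogonal complement of $T_0$ in $T$. The orthogonal projections $x$ and $y$ of $\eta(w)-\eta_0$ onto $T_0$ and $T_1$ extend to local coordinates $(x,y,z)$ on $\Theta$. At $w^*$, the Hessian of $K\circ\eta$ in $y$ is the Hessian of $K|_{X^\circ}$ restricted to $T_1$, and so is positive definite. Take $U$ to be a compact coordinate box on which it remains so.

First consider $y$. The function $\Delta_v$ is nonnegative on $\Theta$ and has bounded first and second derivatives near $W$. Hence $|\nabla\Delta_v|^2\le C\Delta_v$ on $W$. On $E_t$, this gives $|\nabla_y(K\circ\eta)|\le C\sqrt t\,\sigma$. By strong convexity in $y$, for each $(x,z)$ the possible values of $y$ have volume at most $C(\sqrt t\,\sigma)^{2\lambda-k}$.

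Next consider $x$. Write $v=u+v'$, with $u\in T_0$ and $v'\perp T_0$, and fix $v'$. For two points $(w,v)$ and $(\tilde w,\tilde v)$ of $E_t$ over $U$ with this $v'$,
\begin{equation}\label{eq:monotone}
\ip{u-\tilde u}{x-\tilde x}
=\Delta_v(\tilde w)+\Delta_{\tilde v}(w)-\Delta_v(w)-\Delta_{\tilde v}(\tilde w)\ge-2t\sigma^2 .
\end{equation}
Set $s_\pm=x/R\pm u/\sigma$. By \eqref{eq:radius}, $|s_+|\le Ct$. If $s_+=\tilde s_+$, the left side of \eqref{eq:monotone} equals $-R\sigma|s_--\tilde s_-|^2/4$, and so $|s_--\tilde s_-|^2\le8t\sigma/R$. By Fubini's theorem, the possible pairs $(x,u)$ have volume at most
\[
Ct^{3k/2}(R\sigma)^k(\sigma/R)^{k/2}.
\]

The variable $z$ is bounded, and $v'$ ranges over a set of volume $O(\sigma^{NM-k})$. Multiplying the four bounds gives
\[
Ct^C\sigma^{NM}\sigma^{2\lambda}(R/\sigma)^{k/2}=Ct^C\sigma^{NM}n^{-\lambda+\alpha k/2},
\]
which proves \eqref{eq:volume}.

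Split the integral in \eqref{eq:average} according to the integer part of $n\Delta_v$. The region $n\Delta_v>(\log n)^2-1$ contributes less than any power of $n$, and the rest is bounded by \eqref{eq:volume}. Thus \eqref{eq:average} is at most $Cn^{-\mu}$. By the Chebyshev and Markov inequalities,
\[
\Pr(P_n<\mu\log n-s)\le NM/A^2+C(A)e^{-s}
\]
for large $n$. Choosing $A$ and then $s$ large proves the first assertion. The second follows from $\alpha\le1/2$ and Proposition \ref{prop:rank}.
\end{proof}

The bound is attained when $K$ is equally flat in all degenerate directions.

\begin{prop}\label{prop:equal}
In the setting of Theorem \ref{thm:lower}, suppose that the best fit is unique and has $L=M$. Suppose also that $K=h(x)+|y|^2$ in analytic coordinates at the best fit, where $x\in\R^\kappa$, $\kappa\ge1$, and $h\asymp|x|^\ell$ with $\ell\ge4$. Then
\[
P_n=\frac{r-\alpha\kappa}2\log n+O_p(1).
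\]
\end{prop}

\begin{proof}
Only the upper bound is needed. Work on the event $|v_n|\le A\sigma$. By \eqref{eq:mle}, a minimizer $(\hat x,\hat y)$ of $\cL_n$ has norm $O(R)$. Consider the set
\[
|x-\hat x|\le(R\sigma)^{1/2},\qquad|y-\hat y|\le\sigma .
\]
On it, $|x|=O(R)$. Since $h$ is analytic and vanishes to order $\ell$, its Hessian there is $O(R^{\ell-2})=O(\sigma/R)$. The Hessian of $\ip{v_n}\eta$ in these coordinates is $O(\sigma)$. Taylor's theorem at the critical point $(\hat x,\hat y)$ shows that $\cL_n-\inf_X\cL_n\le C\sigma^2$ on the set. Since $\eta$ is a submersion at a preimage of the best fit interior to $W$, the set has prior mass at least
\[
c(R\sigma)^{\kappa/2}\sigma^{r-\kappa}=cn^{-(r-\alpha\kappa)/2}.
\]
This gives the upper bound on the event, whose probability is at least $1-NM/A^2$.
\end{proof}

\subsection{The Case of Two Items and Three Respondents}
If $M=1$ or $N\le2$, then $X$ contains every matrix. Formula \eqref{eq:lambda} already fails at the smallest remaining size.

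\begin{example}\label{ex}
For $M=2$ and $N=3$, there is an unrealizable $Q$ with a unique best fit such that $L=2$ and $\ell=4$. Formula \eqref{eq:lambda} gives $5/2$, whereas under Assumption \ref{as},
\[
-\bar F_n\asymp n^{1/3},\qquad P_n=\frac73\log n+O_p(1).
\]
\end{example}

\begin{proof}
Put $\omega=\sqrt3/4$ and $e_\pm=(1,\pm1)/\sqrt2$. Let $q_{ij}=3/4+\varepsilon\omega\zeta^i_j$, where
\[
\zeta^1=-2\beta e_+,\qquad\zeta^2=\beta e_++\sqrt3\,e_-,\qquad\zeta^3=\beta e_+-\sqrt3\,e_- .
\]
Write $\eta_{ij}=\log3+\varepsilon\xi^i_j/\omega$. Up to an additive constant, $\cL/\varepsilon^2$ is the analytic function
\[
\sum_{i,j}\Bigl\{\frac{(\xi^i_j)^2}2-\zeta^i_j\xi^i_j-\frac{\varepsilon\gamma(\xi^i_j)^3}6+O(\varepsilon^2)\Bigr\},
\qquad\gamma=\frac1{2\omega}.
\]
Let $\Phi$ be its minimum over lines of unit direction $a=ce_++se_-$. It is analytic in $(\varepsilon,\beta,a)$ for $(\varepsilon,\beta)$ near $(0,1)$. It is invariant under $a\mapsto-a$ and, by exchanging the items, under $s\mapsto-s$. Hence it is an analytic function of $\varepsilon$, $\beta$, and $u=c^2\in[0,1]$.

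At $\varepsilon=0$, the minimizer is $\xi^i=(a\cdot\zeta^i)a$, and $\Phi=-3-3(\beta^2-1)u$. At $(\varepsilon,\beta)=(0,1)$,
\[
\partial_\varepsilon\Phi=-\frac\gamma6(a_1^3+a_2^3)\sum_i(a\cdot\zeta^i)^3
=-\frac\gamma{\sqrt2}\,u(3-2u)(3-4u).
\]
The implicit function theorem gives $\beta(\varepsilon)$, with $\beta(0)=1$, for which $\partial_u\Phi=0$ at $u=0$. With this choice, uniformly in $u\in[0,1]$,
\[
\Phi(u)-\Phi(0)=\frac{\varepsilon\gamma}{\sqrt2}\,u^2\{18-8u+O(\varepsilon)\}.
\]
For small $\varepsilon>0$, this is $\asymp c^4$. As at the end of the proof of Theorem \ref{thm:univ}, the best fit is unique, has direction $e_-$, and satisfies $\kappa=1$ and $\ell=4$. Now apply Theorem \ref{thm:free} and Proposition \ref{prop:equal}.
\end{proof}

\section{Sharpness of the General Bounds}
We combine Theorem \ref{thm:univ} with the results of Section 3. All best fits in this section have $L=M$, so Assumption \ref{as} holds for any positive continuous prior on a sufficiently large box.

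\subsection{The Penalty}

\begin{theorem}\label{thm:sharp}
Let $M\ge2$ and $k\ge2$ be integers. For every sufficiently large $N$, there is an unrealizable $Q$ with a unique best fit $\eta_0$ such that $L(\eta_0)=M$ and, under Assumption \ref{as},
\[
P_n=\Bigl\{\lambda(\eta_0)-\frac{M-1}4\Bigl(1-\frac1{2k-1}\Bigr)\Bigr\}\log n+O_p(1).
\]
Consequently, no constant smaller than $(M-1)/4$ bounds the shortfall in Theorem \ref{thm:lower} for all $N$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:univ} to $h(x)=|x|^{2k}$. Then $\kappa=M-1$, $\ell=2k$, and $\alpha=(k-1)/(2k-1)$. Proposition \ref{prop:equal} gives the formula, and $k$ is arbitrary.
\end{proof}

\begin{remark}
Recomputing the real log canonical threshold for the unrealizable $K$ does not give the penalty either. In these examples, each degenerate direction contributes $1/(2k)$ to that threshold, but contributes the larger amount $k/(4k-2)$ to the coefficient of $P_n$. In Example \ref{ex}, the threshold is $9/4$, the coefficient of $P_n$ is $7/3$, and \eqref{eq:lambda} gives $5/2$.
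\end{remark}

\subsection{The Exponents of the Free Energy}
We need isolated minima with prescribed exponents. The following lemma is proved in Appendix B.

\begin{lemma}\label{lem:exp}
For each rational $\ell\ge6$, there is a polynomial $h\ge0$, in a number of variables depending on $\ell$, such that $\min_{|x|=\rho}h(x)\asymp\rho^\ell$ as $\rho\to0$.
\end{lemma}

\begin{theorem}\label{thm:spectrum}
Consider the unrealizable distributions all of whose best fits have $L=M$. Under Assumption \ref{as}, each satisfies either
\[
\bar F_n=\frac{2M+N-2}2\log n+O(1)\qquad\text{or}\qquad-\bar F_n\asymp n^\alpha\ \text{ with }\alpha>0 .
\]
As $M$, $N$, and $Q$ vary, the set of exponents in the second alternative is exactly
\[
\Bigl\{\frac13\Bigr\}\cup\Bigl(\mathbb Q\cap\Bigl[\frac25,\frac12\Bigr]\Bigr).
\]
For $M=2$, it consists exactly of $1/2$ and the numbers $(k-1)/(2k-1)$ for integers $k\ge2$.
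\end{theorem}

\begin{proof}
Theorem \ref{thm:free} gives the two alternatives. The map $\ell\mapsto(\ell-2)/(2\ell-2)$ sends $4$ to $1/3$ and maps $\mathbb Q\cap[6,\infty)$ onto $\mathbb Q\cap[2/5,1/2)$. Propositions \ref{prop:rank} and \ref{prop:gap} therefore exclude all exponents not listed. Theorem \ref{thm:univ}, applied to $x^{2k}$ and to the polynomials of Lemma \ref{lem:exp}, gives all listed exponents below $1/2$.

To obtain $1/2$, let $M=2$ and apply Lemma \ref{lem:real}, with $D=1$ and $\beta=1/20$, to
\[
f_t(a)=(a_1^2-1/2)^2+ta_1a_2,\qquad|t|\le1 .
\]
We have $\min f_t\le0$, while $f_t=1/4$ on the coordinate axes. Thus no minimizer of $\Phi_{Z(t)}$ lies on an axis, and all best fits have $L=2$. Also, $\min f_{\pm1}=-1/2$. Hence all minimizers have $a_1a_2<0$ when $t=1$, and $a_1a_2>0$ when $t=-1$.

The set of $t$ admitting a minimizer with $a_1a_2\le0$ is closed, as is the corresponding set for $a_1a_2\ge0$. These sets are nonempty and cover $[-1,1]$, so they meet. At a common point the best fit is not unique, which also makes $Q$ unrealizable.
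\end{proof}

\section{Conclusion}
Under Assumption \ref{as}, the formula of \cite{SIK} extends to almost every true distribution. On the exceptional set, the coefficient of the penalty falls below the least value of the formula at a best fit by at most $(M-1)/4$, and this constant is optimal when $N$ is unrestricted. The free energy changes more drastically. When no best fit has a zero discrimination, its logarithmic growth is replaced by a power law, whose possible exponents are $1/3$ and the rational numbers in $[2/5,1/2]$.

Three questions remain. Our construction gives no explicit bound on the number of respondents. We have not shown that the bound $(N-2)/4$ in Theorem \ref{thm:lower} is sharp when items outnumber respondents. Finally, Theorem \ref{thm:free} does not cover a unique degenerate best fit with a zero discrimination, although Theorem \ref{thm:lower} does.

\section*{Appendix A: Proof of Lemma \ref{lem:real}}
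\begin{proof}
All norms are those of $C^D(S)$. Apply Lemma \ref{lem:cone} to $f_0$ and to each of $\pm e_\nu$. Combine the approximations using the positive and negative parts of $t_\nu$, and then replace $g_0$ by $g_\delta$ with $\delta>0$ small. This gives finitely many types $\zeta^l$ and continuous functions $\omega_l(t)\ge0$ and $b(t)$ with
\[
\Bigl\|b(t)-\sum_l\omega_l(t)g_\delta(\zeta^l;\cdot)-f_t\Bigr\|\le\frac\beta3\qquad\text{for all }t .
\]

Next we replace the weights by respondents. Let $\chi(u)=\min\{1,\max\{0,u\}\}$. Given $A>0$, choose an integer $I\ge A\max_{l,t}\omega_l(t)$. Form the list $Z'(t)$ of the types
\[
\chi(A\omega_l(t)-i)\,\zeta^l,\qquad i=0,\ldots,I-1,
\]
over all $l$. It has fixed length and is continuous in $t$. For each $l$, exactly $\lfloor A\omega_l(t)\rfloor$ of the factors $\chi$ equal $1$, and at most one other is nonzero. Since $g_\delta(0;\cdot)=0$,
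\[
\Bigl\|A^{-1}\sum_{\zeta\in Z'(t)}g_\delta(\zeta;\cdot)-\sum_l\omega_l(t)g_\delta(\zeta^l;\cdot)\Bigr\|\le\frac CA ,
\]
with $C$ independent of $A$ and $t$. Fix $A$ so that $C/A\le\beta/3$.

Finally, obtain $Z(t)$ by adding $J$ respondents of type $0$, who pull the fitted line toward the origin. Put
\[
G(\zeta;a,d)=\min_\tau\{\Psi_\delta(d+\tau a)-\zeta\cdot(d+\tau a)\}.
\]
This function is analytic and has a positive definite Hessian in $d\in a^\perp$. We have $\Phi_{Z(t)}(a)=J\,m(1/J,a,Z'(t))$, where
\[
m(s,a,Z')=\min_{d\perp a}\Bigl\{G(0;a,d)+s\sum_{\zeta\in Z'}G(\zeta;a,d)\Bigr\}.
\]
At $s=0$, the minimum is $0$ and is attained at $d=0$. By the implicit function theorem, convexity, and compactness, $m$ is smooth on $0\le s\le s_0$ for some $s_0>0$, jointly with $a$ and $Z'$. Its derivative in $s$ at $0$ is
\[
\sum_{\zeta\in Z'}G(\zeta;a,0)=-\sum_{\zeta\in Z'}g_\delta(\zeta;a).
\]
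Hence
\[
\Bigl\|\Phi_{Z(t)}+\sum_{\zeta\in Z'(t)}g_\delta(\zeta;\cdot)\Bigr\|=O(1/J)
\]
uniformly in $t$. For all large $J$, this is at most $A\beta/3$. Dividing by $A$ and adding the three errors proves the lemma.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:exp}}
\begin{proof}
Write $\ell=4+2m/s$ with integers $1\le s\le m$. In the variables $x_0,\ldots,x_m$, put
\[
h(x)=\sum_{i+j=k+l}(x_ix_j-x_kx_l)^2+(x_s^2-x_0^3)^2+x_m^4,
\]
where all indices run from $0$ to $m$. On the curve $x_i=t^{2s+i}$, we have $|x|\asymp t^{2s}$ and $h=t^{8s+4m}\asymp|x|^\ell$. It remains to show that $h\ge c|x|^\ell$ near $0$.

If the quartic part of $h$ vanishes, then $x_m=0$. The relations $x_i^2=x_{i-1}x_{i+1}$ then give $x_{m-1}=\cdots=x_1=0$. Thus $h\ge c|x|^4$ near $0$ on the closed cone $\max_{i\ge1}|x_i|\ge|x_0|$.

Outside this cone, put $u_i=x_i/x_0\in[-1,1]$ and $g=\sqrt h/x_0^2$. Then $g$ is bounded near the origin, and
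\[
|u_{i+1}-u_1u_i|\le g\quad(i<m),\qquad|u_s^2-x_0|\le g,\qquad u_m^2\le g .
\]
The first inequality gives $u_i=u_1^i+O(g)$, and the third then gives $u_1^{2m}=O(g)$. By the second, and since $s\le m$,
\[
x_0=u_1^{2s}+O(g)=O(g^{s/m}).
\]
Therefore $h=x_0^4g^2\ge c|x_0|^{4+2m/s}\ge c|x|^\ell$.
\end{proof}
\end{document}
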